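\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hz}{\hat\zeta_n}

\begin{document}
\title{\textsc{The minimax accuracy of the smoothed bootstrap for a change-point in stochastic design regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately one can estimate the distribution of the least squares estimator of a change-point in a regression model with stochastic design. Seijo and Sen (2011) proved that a smoothed bootstrap is consistent when the jump is fixed. We show that, for an $s$-smooth design density and jumps of size at least $\delta$, its worst-case expected total variation error is of order
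$\min\{1,\,n^{-s/(2s+1)}+(n\delta^2)^{-\min(s,1/2)}\}$,
uniformly in $\delta>0$. No estimator has a better rate, even in the Kolmogorov distance. The same rate bounds the coverage error of the resulting confidence intervals (CIs). In contrast, the worst-case error of the $m$ out of $n$ bootstrap is at least of order $n^{-1/3}$ for every $m$. We also prove that the smoothed bootstrap is strongly consistent in total variation when the errors have only a first moment.
\end{abstract}

\section{Introduction}
A regression function often changes abruptly when a covariate crosses an unknown level. The basic model for this situation is
\begin{equation}\label{model}
Y=\alpha\ind{Z\le\zeta}+\beta\ind{Z>\zeta}+\epsilon,
\end{equation}
where $Z$ has a density $f$, the error $\epsilon$ is centered and independent of $Z$, and $\alpha\ne\beta$. We wish to make inference on the change-point $\zeta$ from its least squares estimator $\hz$.

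For a fixed jump, $n(\hz-\zeta)$ converges to the smallest maximizer of a two-sided compound Poisson process (Kosorok, 2008, Section 14.5.1). The limit involves $f(\zeta)$ and the whole law of $\epsilon$. For a shrinking jump, both the normalization and the limit are different. One would like a single approximation that works in both cases, together with a bound on its error.

Seijo and Sen (2011) proposed to draw the covariates from a density estimate and the errors from the residuals. They proved that this \emph{smoothed bootstrap} has the correct weak limit, almost surely, for a fixed model with three error moments. They also proved the consistency of the $m$ out of $n$ bootstrap and gave evidence against the two standard schemes; the failure of the nonparametric bootstrap was analyzed further by Yu (2014). Related consistency results are in Xu, Sen and Ying (2014), Hidalgo, Lee and Seo (2019) and Yan and Chen (2024), and plug-in intervals appear in Gr{\o}nneberg, Hermansen and Hjort (2026). For a change in the mean of a sequence, Cho and Kirch (2022), building on Antoch, Hu\v{s}kov\'a and Veraverbeke (1995), proved bootstrap consistency for both fixed and shrinking jumps. These are limit theorems without rates. Rates for the convergence of the maximum likelihood estimator to the random walk limit of Hinkley (1970) are available when the laws on both sides of the change are known; see Borovkov (1999) and Fotopoulos, Jandhyala and Khapalova (2010). Confidence sets can also be built by inverting tests (D\"umbgen, 1991), even with finite sample validity (Hore and Ramdas, 2026), but this does not estimate the law of $\hz$. We know of no earlier rate, and no earlier lower bound, for estimating that law.

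Our main result (Theorem \ref{main}) provides both. Suppose that $f$ has H\"older smoothness $s$, that $\epsilon$ has a bounded density and $p>2$ moments, and that $|\alpha-\beta|\ge\delta$. Then the minimax risk for estimating the law of $n(\hz-\zeta)$, in total variation or in the Kolmogorov distance, is of order
\begin{equation}\label{rate}
r_n(\delta):=\min\left\{1,\ n^{-s/(2s+1)}+(n\delta^2)^{-\min(s,1/2)}\right\}.
\end{equation}
The smoothed bootstrap attains this rate without knowledge of $\delta$, and its CIs have coverage error $O(r_n(\delta))$. There are no logarithmic factors, and the constants do not depend on $\delta$. In addition, for the change-point we strengthen the consistency theorem of Seijo and Sen from weak convergence to total variation, while reducing three moments to one. Finally, they suggested that the weaker performance of the $m$ out of $n$ bootstrap in their simulations might be due to the choice of $m$. We show that for $s>1$ no sequence $m_n$ attains the optimal rate.

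The main tool is a bound on the probability that the maximizer of a two-sided random walk moves when its steps are perturbed (Lemma \ref{stab}). For a small jump $d$, about $d^{-2}$ steps matter, yet their total influence is only of order $d^{-1}$. This is what allows us to treat jumps all the way down to $n^{-1/2}$.

Section \ref{setup} fixes the notation and the schemes. Section \ref{uniform} develops a finite sample inequality comparing the laws of $\hz$ under two models. Lower bounds are given in Section \ref{lower} and upper bounds in Section \ref{upper}. Section \ref{scope} comments on their scope. All proofs are in the Appendix.

\section{The problem and the bootstrap schemes}\label{setup}
Fix $a<b$. A \emph{model} is a vector $P=(\alpha,\beta,\zeta,F,G)$, where $\zeta\in[a,b]$, the law $F$ of $Z$ has a density $f$, and the law $G$ of $\epsilon$ has mean zero. We identify laws with their distribution functions, and write $d=\alpha-\beta$ and $\sigma^2=\int x^2dG$. From an i.i.d. sample $(Y_i,Z_i)_{i\le n}$ obeying (\ref{model}) we compute the minimizer $(\hat\alpha_n,\hat\beta_n,\hz)$ of
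\[
\sum_{i=1}^n\left(Y_i-\alpha\ind{Z_i\le\zeta}-\beta\ind{Z_i>\zeta}\right)^2
\]
over $\mathbb R^2\times[a,b]$ that has the smallest third coordinate. The level of an empty group is set to $0$. Our target is the law $H_n=H_n(P)$ of $\Delta_n=n(\hz-\zeta)$.

Let $f_0=1/(b-a+2)$ be the height of the uniform density on $[a-1,b+1]$. Fix $s>0$, $p>2$, $0<\kappa<\min\{f_0,(b-a)/2\}$ and $B\ge\E|N(0,1)|^p$. We consider the following conditions:
\begin{enumerate}
\item[(I)] $G$ has a density bounded by $B$, and $\int|x|^pdG\le B$.
\item[(II)] $\zeta\in[a+\kappa,b-\kappa]$, and $\kappa\le f\le B$ on $[a-\kappa,b+\kappa]$.
\item[(III)] On $[a-\kappa,b+\kappa]$, $f$ has $j=\lceil s\rceil-1$ derivatives, all bounded by $B$, and $|f^{(j)}(x)-f^{(j)}(y)|\le B|x-y|^{s-j}$.
\end{enumerate}
Let $\mathcal P_\delta$ be the class of models satisfying (I)--(III) and $|d|\ge\delta$. We write
\[
h=n^{-1/(2s+1)},\qquad \gamma=s\wedge\tfrac12,\qquad \ell=\ell(d)=\frac1{n(d^2\wedge1)}.
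\]
The number $\ell$ is the order of magnitude of $|\hz-\zeta|$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $a,b,s,p,\kappa,B$ and the kernel chosen below. We put $\|\mu-\nu\|_{\TV}=\sup_S|\mu(S)-\nu(S)|$, and $\|\psi\|_\circ=\|\psi\|_\infty+\|\psi\|_1$ for a function $\psi$ on $\mathbb R$. Primes never denote derivatives.

\subsection{Bootstrap}
Let $\mathbb F_n$ be the empirical distribution function (ECDF) of the $Z_i$, and let $\hat G_n$ be that of the least squares residuals, which sum to zero. We number the schemes as Seijo and Sen (2011) do, and write $\zeta_n^*$ for the estimator computed from a bootstrap sample.

\medskip\noindent{\bf Scheme 1 (ECDF bootstrap).} Resample $n$ pairs with replacement.

\medskip\noindent{\bf Scheme 2 (Residual bootstrap).} Keep the $Z_i$, and add i.i.d. draws from $\hat G_n$ to the fitted values.

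\medskip\noindent{\bf Scheme 3 (Smoothed bootstrap).} Given an estimate $\hat F_n$ of $F$ with density $\hat f_n$, sample from $\hat P_n=(\hat\alpha_n,\hat\beta_n,\hz,\hat F_n,\hat G_n)$. The resulting estimate of $H_n$ is $\hat H_n=H_n(\hat P_n)$.

\medskip\noindent{\bf Scheme 4 ($m$ out of $n$ bootstrap).} Resample $m$ pairs with replacement, and estimate $H_n$ by the conditional law $\hat H_{m,n}$ of $m(\zeta_n^*-\hz)$.

\medskip
Except in Proposition \ref{onemoment}, we use the following $\hat f_n$. Let $\chi$ be a continuously differentiable, compactly supported kernel with $\int\chi=1$ and $\int x^j\chi(x)dx=0$ for integers $1\le j<s$. Set
\[
\tilde f_n(z)=\frac1{nh}\sum_{i=1}^n\chi\Big(\frac{Z_i-z}h\Big),\qquad
g_n=\mathbb F_n(a)\ind{[a-1,a)}+\tilde f_n^+\ind{[a,b]}+(1-\mathbb F_n(b))\ind{(b,b+1]}.
\]
We take $\hat f_n=g_n/\int g_n$ if $\int g_n\ge1/2$, and the uniform density on $[a-1,b+1]$ otherwise. The shape of $\hat f_n$ on each side of $[a,b]$ has no effect on $\hat H_n$.

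\section{A uniform approximation result}\label{uniform}
In this section we bound the distance between $H_n(P)$ and $H_n(P')$. Regularity is required of $P$ only. In particular, the errors of $P'$ may be discrete, so that we can later take $P'=\hat P_n$. Changing the sign of $Y$ does not affect $\hz$, so we assume from now on that $d>0$.

\subsection{The rank of the estimator}
Let $k_0=n\mathbb F_n(\zeta)$ and $T_n=n\mathbb F_n(\hz)-k_0$. Label the ordered design points as $Z_{[i]}$, $-k_0<i\le n-k_0$, so that $Z_{[0]}\le\zeta<Z_{[1]}$. Let $e_i$ be the error attached to $Z_{[i]}$. We may regard these errors as part of an i.i.d. sequence $(e_i)_{i\in\mathbb Z}$ independent of the design. Define
\[
V_0=0,\qquad V_k-V_{k-1}=e_k,\qquad S_k=V_k-d|k|/2\qquad(k\in\mathbb Z).
\]
For $|t|<d/2$, let $\tau(t)$ be the smallest maximizer of $S_k-tk$ over $\mathbb Z$, and put $\tau=\tau(0)$. Let $\tau_K(t)$ be the smallest maximizer over $|k|\le K$. Both are nonincreasing in $t$. Finally, let $\hat t=(\hat\alpha_n-\alpha+\hat\beta_n-\beta)/2$.

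A design is \emph{$\rho$-balanced} if each of the four intervals $(-\infty,a]$, $(a,\zeta]$, $(\zeta,b]$ and $(b,\infty)$ contains at least a fraction $\rho$ of its points. Our first lemma is deterministic; its proof is in Section \ref{p:loc}.

\begin{lemma}\label{loc}
Let the design be $\rho$-balanced, and let $0<K<\rho n$, $0<\eta\le\rho^2/16$ and $t_0=(1/2-\rho/4)d$. Suppose that
\begin{equation}\label{env}
|V_k|\le\eta d(K+|k|)
\end{equation}
for $-k_0\le k\le n-k_0$. Then $|\hat t|\le t_0$, $T_n=\tau_K(\hat t)$, $\hz=Z_{[T_n]}$ and
\begin{equation}\label{levels}
|\hat\alpha_n-\alpha|+|\hat\beta_n-\beta|\le\frac{|V_{T_n}-V_{-k_0}|+|V_{n-k_0}-V_{T_n}|+dK}{\rho n}\le\frac d\rho\Big(8\eta+\frac Kn\Big).
\end{equation}
If (\ref{env}) holds for all $k\in\mathbb Z$, then also $\tau(t)=\tau_K(t)$ for $|t|\le t_0$. The conclusion $|T_n|\le K$ remains true if the design has ties.
\end{lemma}

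Unless stated otherwise, we take $\rho=\kappa^2/4$ and $\eta=\rho^2/16$. Under (II), each of the four intervals has probability at least $4\rho$.

Objects attached to a second model $P'$ carry a prime. We couple the errors by $e_i=G^{-1}(U_i)$ and $e_i'=(G')^{-1}(U_i)$, where the $U_i$ are i.i.d. uniform and independent of the designs. The next lemma (proved in Section \ref{p:stab}) is the key step.

\begin{lemma}\label{stab}
Let $G$ satisfy (I). For any centered law $G'$, any $d'>0$ and any $|t|<d'/2$,
\[
\Pp(\tau'(t)\ne\tau)\le\frac{C}{d\wedge1}\left(\|G-G'\|_\circ+|d-d'|+|t|\right).
\]
\end{lemma}

The slope $\hat t$ in Lemma \ref{loc} depends on the data. The following result (see Section \ref{p:rank}) accounts for this. Write
\[
\varepsilon(P,P')=\frac{\|G-G'\|_\circ+|d-d'|}{d\wedge1}+(1+\sigma'^2)\sqrt\ell,\qquad\ell=\ell(d).
\]

\begin{prop}\label{rank}
Let $P$ satisfy (I), and let $P'$ have $\sigma'<\infty$ and $|d'-d|\le d/2$. Conditionally on any $\rho$-balanced design without ties for the sample from $P'$, we have $T_n'=\tau$ and $\hz'=Z'_{[\tau]}$ with probability at least $1-C\varepsilon(P,P')$.
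\end{prop}

\subsection{The distribution of the estimator}
Let $w_j=\Pp(\tau=j)$, and let $N_u$ be binomial with parameters $n-1$ and $u$. Define
\[
q(u)=n\E w_{1+N_u},\qquad q(-u)=n\E w_{-N_u}\qquad(0<u<1),
\]
and $q=0$ elsewhere. A design point at $z>\zeta$ has label $1+N$, where $N$ counts the other points in $(\zeta,z]$. A point at $z\le\zeta$ has label $-N$, where $N$ counts those in $(z,\zeta]$. Since $\tau$ is independent of the designs, summing over the $n$ points shows that $Z_{[\tau]}-\zeta$ and $Z'_{[\tau]}-\zeta'$, on the events where they are defined, have the sub-probability densities
\begin{equation}\label{pi}
\begin{aligned}
\pi(x)&=f(\zeta+x)\,q\big(F(\zeta+x)-F(\zeta)\big),\\
\pi'(x)&=f'(\zeta'+x)\,q\big(F'(\zeta'+x)-F'(\zeta')\big).
\end{aligned}
\end{equation}
The same function $q$ appears in both. The properties of $q$ that we need are proved in Section \ref{p:shape}.

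\begin{lemma}\label{shape}
Under (I), $\max_jw_j=w_0\le C(d^2\wedge1)$. The function $q$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$, and
\[
q\le C/\ell,\qquad\int q\le1,\qquad\int|u|^{1/2}q(u)\,du\le C\sqrt\ell.
\]
\end{lemma}

We measure the discrepancy between the two designs by
\[
D(P,P')=\sup_{|x|\le\kappa/2}\frac{|f(\zeta+x)-f'(\zeta'+x)|}{(1+|x|/\ell)^{1/2}}.
\]
The next proposition (proved in Section \ref{p:compare}) bounds the error of any bootstrap scheme that samples from a model of the form (\ref{model}).

\begin{prop}\label{compare}
Let $P$ satisfy (I) and (II). Let $P'$ be any model with $\sigma'<\infty$ for which each of the four intervals determined by $a,\zeta',b$ has $F'$-probability at least $2\rho$. Then
\[
\|H_n(P)-H_n(P')\|_{\TV}\le C\{\varepsilon(P,P')+D(P,P')\}.
\]
Moreover, under $P$,
\begin{equation}\label{rep}
\sup_S\Big|\Pp(\hz-\zeta\in S)-\int_S\pi\Big|\le C\sqrt\ell,\qquad\E|\hz-\zeta|^{1/2}\le C\sqrt\ell.
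\end{equation}
\end{prop}

\section{Limits to the accuracy of the bootstrap}\label{lower}
\subsection{Arbitrary procedures}
We begin with a bound that applies to every estimator $\tilde H$ of $H_n$, whether or not it uses resampling. Let
\[
\mathcal R_n(\delta)=\inf_{\tilde H}\sup_{P\in\mathcal P_\delta}\E\|\tilde H-H_n(P)\|_\infty .
\]

\begin{prop}\label{minimax}
There are constants $c>0$ and $n_0$ such that $\mathcal R_n(\delta)\ge c\,r_n(\delta)$ for all $n\ge n_0$ and all $\delta>0$.
\end{prop}

The proof (Section \ref{p:minimax}) uses only standard normal errors and identifies three obstacles. Not knowing $f(\zeta)$ costs $h^s$, and not knowing the jump costs $\ell^{1/2}$. Even when $f$ is known, not knowing the point $\zeta$ at which to evaluate it costs $\ell^s$ if $s<1/2$.

\subsection{Schemes 1 and 4 (Resampling pairs)}
Resampling pairs is subject to a further limitation, which we prove in Section \ref{p:moon}.

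\begin{prop}\label{moon}
For every $\delta>0$ there is a model $P\in\mathcal P_\delta$ such that, for all large $n$ and all $1\le m\le n$,
\[
\E\|\hat H_{m,n}-H_n\|_\infty\ge c\left(\sqrt{m/n}+1/m\right)\ge c\,n^{-1/3}.
\]
\end{prop}

The case $m=n$ agrees with the known failure of Scheme 1. For fixed $\delta$ and $s>1$ we have $r_n(\delta)=o(n^{-1/3})$.

\section{Accurate bootstrap procedures}\label{upper}
\subsection{Scheme 3 (Smoothed bootstrap)}
We can now state the main result. Its proof is given in Section \ref{p:main}.

\begin{theorem}\label{main}
For all $n\ge n_0$ and all $\delta>0$:
\begin{enumerate}
\item[(i)] $\displaystyle c\,r_n(\delta)\le\mathcal R_n(\delta)\le\sup_{P\in\mathcal P_\delta}\E\|\hat H_n-H_n\|_{\TV}\le C\,r_n(\delta)$;
\item[(ii)] for each $u\in(0,1)$, $\displaystyle\sup_{P\in\mathcal P_\delta}\big|\Pp\big(\Delta_n\le\hat H_n^{-1}(u)\big)-u\big|\le C_u\,r_n(\delta)$, and the same holds with $<$ in place of $\le$ inside the probability.
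\end{enumerate}
The constants do not depend on $n$ or $\delta$.
\end{theorem}

By (ii), the CI $[\hz-\hat H_n^{-1}(1-u/2)/n,\ \hz-\hat H_n^{-1}(u/2)/n]$ has coverage $1-u+O(r_n(\delta))$. By (i), the smoothed bootstrap is uniformly consistent over $\mathcal P_{\delta_n}$ when $n\delta_n^2\to\infty$, and otherwise no procedure is. For $s\ge1/2$, the fixed-jump rate $n^{-s/(2s+1)}$ persists as long as $\delta$ is at least of order $n^{-1/(4s+2)}$.

If no rate is wanted, much less than (I)--(III) is needed. For the change-point, the next result (proved in Section \ref{p:onemoment}) strengthens Proposition 5.2 of the arXiv version of Seijo and Sen (2011). The conditions on $\hat F_n$ are theirs.

\begin{prop}\label{onemoment}
Fix a model with $\alpha\ne\beta$, $a<\zeta<b$, $F(a)>0$ and $F(b)<1$. Suppose that $f$ is continuous and positive at $\zeta$, and that $G$ is continuous with mean zero; its variance may be infinite. If, almost surely, $\|\hat F_n-F\|_\infty\to0$ and $\hat f_n\to f$ uniformly near $\zeta$, then $\|\hat H_n-H_n\|_{\TV}\to0$ almost surely.
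\end{prop}

\subsection{Scheme 2 (Residual bootstrap)}
The terms of (\ref{rate}) that involve $s$ arise when ranks are converted into distances. For the rank error $T_n$ no smoothing is necessary, and we obtain a rate in the fixed design setting (see Section \ref{p:resid}). Let $T_n^*=n\mathbb F_n(\zeta_n^*)-n\mathbb F_n(\hz)$ under Scheme 2.

\begin{prop}\label{resid}
Assume (I), and fix a $2\rho$-balanced design without ties. The expected total variation distance between the bootstrap law of $T_n^*$ and the law of $T_n$ is at most $C\{n(d^2\wedge1)\}^{-1/2}$.
\end{prop}

\section{Scope of the results}\label{scope}
The optimality in Theorem \ref{main} concerns the estimation of $H_n$. We do not claim that the coverage bound in (ii) is optimal among all confidence sets, since test inversion does not need to estimate $H_n$. The procedure adapts to the jump and to the error law, but its bandwidth depends on $s$. Proposition \ref{compare} applies equally to data-driven density estimates. We have not treated models with covariates in the two regimes: our proofs of Lemmas \ref{loc} and \ref{shape} use that the regimes differ by a shift.

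\appendix
\section{Appendix}
\subsection{Some bounds for random walks}
We use the H\'ajek--R\'enyi inequality, a standard tool in change-point problems (see Bai, 1994), in the following form: for $x,y>0$,
\begin{equation}\label{HR}
\Pp\big(|V_k|\ge x+y|k|\text{ for some }k\in\mathbb Z\big)\le2\sigma^2\sum_{k\ge1}(x+yk)^{-2}\le\frac{2\sigma^2}{xy}.
\end{equation}
Under (I) we have $\sigma\le C$ and $\Pp(|e_1|>1/(4B))\ge1/2$. Hence $\E e_1^+=\E e_1^-\ge1/(16B)$. By the Paley--Zygmund inequality there are constants $\lambda,c_0>0$ such that
\begin{equation}\label{PZ}
\Pp(e_1>2\lambda)\wedge\Pp(e_1<-2\lambda)\ge c_0.
\end{equation}
The next lemma bounds the occupation measure of the recursion of Lindley (1952).

\begin{lemma}\label{green}
Assume (I). Let $\mu>0$, $L_0=x\ge0$ and $L_m=(L_{m-1}+e_m+\mu)^+$. For every Borel function $\psi\ge0$,
\[
\sum_{m\ge0}\E\psi(L_m)\le C\|\psi\|_\circ/(\mu\wedge1).
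\]
The same holds with $-e_m$ in place of $e_m$.
\end{lemma}

\begin{proof}
Condition (I) is symmetric, so the last assertion follows from the first. Let $\Sigma_k=V_k+\mu k$ and $\mathsf p=\Pp(\Sigma_k\ge0\text{ for all }k\ge0)$. We first show that $\mathsf p\ge c(\mu\wedge1)$. As $\mathsf p$ is nondecreasing in $\mu$, we may assume $\mu\le\lambda$ for this purpose.

Call $k\ge0$ a record if $\Sigma_k<\Sigma_j$ for all $0\le j<k$. Let $y=4\sigma^2/\mu$, and let $N$ count the records with $\Sigma_k\ge-y$. Splitting according to the last record and using (\ref{HR}), we get
\[
\mathsf p\,\E N=\Pp\Big(\inf_{k\ge0}\Sigma_k\ge-y\Big)\ge\tfrac12 .
\]
At most $1+y/\lambda$ of these records are followed by a step below $-\lambda$, because each such step lowers the running minimum by more than $\lambda$. By (\ref{PZ}), a step is below $-\lambda$ with probability at least $c_0$, independently of the past. Thus $c_0\E N\le1+y/\lambda$, and $\mathsf p\ge c\mu$.

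Now let $\mu>0$ be arbitrary and put $\mathcal U=\sum_{m\ge0}\Pp(L_m\in\cdot)$. We have $L_{m+k}\ge L_m+\Sigma_{m+k}-\Sigma_m$. So, from any point of an interval of length $\lambda$, the chain leaves at the next step and never returns with probability at least $c_0\mathsf p$. It follows that, for every interval $I$,
\begin{equation}\label{occ}
\mathcal U(I)\le C(1+|I|)/(\mu\wedge1).
\end{equation}

Let $g\le B$ be the density of $G$. The measure $\mathcal U_M=\sum_{m=0}^M\Pp(L_m\in\cdot)$ consists of atoms at $0$ and $x$ and a density $u_M\le MB$ on $(0,\infty)$, where
\[
u_M(v)=\sum_{m<M}\E g(v-\mu-L_m)\le\int g(v-\mu-z)\,\mathcal U_M(dz).
\]
By (\ref{occ}), the atoms and the range $|v-\mu-z|\le2\sigma$ contribute at most $C/(\mu\wedge1)$ to this integral. By Chebyshev's inequality, the rest contributes at most $\frac14\sup u_M$. Hence $\sup u_M\le C/(\mu\wedge1)$. The masses of the two atoms obey the same bound. Integrate $\psi$ and let $M\to\infty$.
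\end{proof}

\subsection{Proofs of the results}
\subsubsection{Proof of Lemma \ref{loc}}\label{p:loc}
Write $T=T_n$. The fitted levels are group means, so
\[
\hat\alpha_n-\alpha=\frac{V_T-V_{-k_0}-dT^+}{k_0+T},\qquad
\hat\beta_n-\beta=\frac{V_{n-k_0}-V_T+dT^-}{n-k_0-T}.
\]
Both denominators are at least $\rho n$. At most one of $T^+/(k_0+T)$ and $T^-/(n-k_0-T)$ is nonzero, and it is at most $1-\rho$. Also, (\ref{env}) gives $|V_k|\le2\eta dn$ on the sample range. Therefore
\[
|\hat\alpha_n-\alpha|+|\hat\beta_n-\beta|\le(1-\rho)d+8\eta d/\rho\le(1-\rho/2)d.
\]
In particular, $\hat\alpha_n>\hat\beta_n$ and $|\hat t|\le t_0$.

With the levels held at $\hat\alpha_n$ and $\hat\beta_n$, the sum of squares for a split after label $k$ equals a constant minus $2(\hat\alpha_n-\hat\beta_n)(S_k-\hat tk)$. So $T$ is the smallest maximizer of $S_k-\hat tk$ over the admissible labels $\{n\mathbb F_n(z)-k_0:z\in[a,b]\}$, which include $0$. If $|t|\le t_0$ and (\ref{env}) holds at $k$, then
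\[
S_k-tk\le\eta d(K+|k|)-\rho d|k|/4\le\eta d(K-|k|),
\]
which is negative for $|k|>K$. This gives $|T|\le K$, and hence (\ref{levels}), whether or not there are ties. It also gives the assertion about $\tau(t)$. Without ties, all labels in $[-K,K]$ are admissible and exceed the smallest admissible label, since $K<\rho n$. Thus $T=\tau_K(\hat t)$ and $\hz=Z_{[T]}$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{stab}}\label{p:stab}
Let $X_i=S_i-S_{i-1}$ and $X_i'=S_i'-S_{i-1}'-t$. Let $\phi_i$ be the absolute difference of their distribution functions. It depends only on whether $i\ge1$ or $i\le0$. Since $\|G(\cdot+v)-G\|_\circ\le(B+1)|v|$,
\[
\|\phi_i\|_\circ\le C(\|G-G'\|_\circ+|d-d'|+|t|).
\]
Under the quantile coupling, $\Pp(\ind{X_i\le y}\ne\ind{X_i'\le y})=\phi_i(y)$ for every $y$.

As in Lindeberg's method we replace one step at a time, working from infinity towards the origin. For $m\ge1$, let $\tau^{(m)}$ be the smallest maximizer of the walk with steps $X_i$ for $i<m$ and $X_i'$ for $i\ge m$. For $m\ge0$, put
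\[
L_m=\max_{k\le m}S_k-S_m,\qquad R_m=\max_{k\ge m}\sum_{m<i\le k}X_i'.
\]
The variable $R_m$ is finite and its law does not depend on $m$, while $L_m\to\infty$ almost surely. If $\tau\le m$ and $R_m\le L_m$, then $\tau^{(m+1)}=\tau$. Hence $\Pp(\tau^{(m)}\ne\tau)\to0$.

The walks defining $\tau^{(m)}$ and $\tau^{(m+1)}$ differ only in step $m$. Their smallest maximizers over $k\le m-1$ coincide, and so do those over $k\ge m$. The former is the overall smallest maximizer exactly when step $m$ is at most $L_{m-1}-R_m$. As $L_{m-1}$, $R_m$ and $(X_m,X_m')$ are independent,
\[
\Pp(\tau^{(1)}\ne\tau)\le\sum_{m\ge1}\E\phi_1(L_{m-1}-R_m)\le\sup_r\sum_{m\ge0}\E\phi_1(L_m-r).
\]
Now $L_m=(L_{m-1}-e_m+d/2)^+$, and $L_0$ is independent of $(e_m)_{m\ge1}$. Lemma \ref{green} bounds the last expression by $C\|\phi_1\|_\circ/(d\wedge1)$.

It remains to pass from $\tau^{(1)}$ to $\tau'(t)$. For $m\le0$, use the steps $X_i$ for $m<i\le0$ and $X_i'$ elsewhere. The smallest maximizer is $\tau'(t)$ for $m=0$, and it equals $\tau^{(1)}$ with probability tending to one as $m\to-\infty$. The threshold for step $m$ is now $\bar L_{m-1}-\bar R_m$. Here $\bar L_{m-1}$ is a function of $(X_i')_{i<m}$ whose law does not depend on $m$, while
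\[
\bar R_0=R_0,\qquad\bar R_{m-1}=(\bar R_m+e_m+d/2)^+.
\]
The same argument, with Lemma \ref{green} applied to $\bar R$, gives $\Pp(\tau'(t)\ne\tau^{(1)})\le C\|\phi_0\|_\circ/(d\wedge1)$. \hfill$\square$

\subsubsection{Proof of Proposition \ref{rank}}\label{p:rank}
All probabilities are conditional on the design. Write $\varepsilon=\varepsilon(P,P')$, $K=\sqrt n/d'$ and $J=\lfloor K\rfloor$. We may assume that $\ell$ is small enough for $K<\rho n$, as the claim is trivial otherwise. Let $A$ be the event that (\ref{env}) holds for the primed walk at every $k\in\mathbb Z$. By (\ref{HR}),
\[
\Pp(A^c)\le C\sigma'^2/(d\sqrt n)\le C\varepsilon .
\]
Divide the labels into $I_-=(-k_0',-J]$, $I_0=(-J,J]$ and $I_+=(J,n-k_0']$, and set
\[
W=\frac1{\rho n}\Big(\Big|\sum_{i\in I_-}e_i'\Big|+\Big|\sum_{i\in I_+}e_i'\Big|+2\sqrt n\Big).
\]
On $A$ we have $|V_k'|\le2\eta\sqrt n$ for $|k|\le K$. So (\ref{levels}) gives
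\begin{equation}\label{W}
|\hat\alpha_n'-\alpha'|+|\hat\beta_n'-\beta'|\le W\quad\text{on }A.
\end{equation}
Let $\bar W=W\wedge t_0'$. On $A$, both $T_n'=\tau_K'(\hat t')$ and $\tau_K'(0)=\tau'(0)$ lie between $\tau_K'(\bar W)$ and $\tau_K'(-\bar W)$. For fixed $t\in[0,t_0']$, Lemmas \ref{loc} and \ref{stab} give
\[
\Pp\big(\tau_K'(t)\ne\tau_K'(-t)\big)\le\Pp(A^c)+\Pp(\tau'(t)\ne\tau)+\Pp(\tau'(-t)\ne\tau)\le C\varepsilon+\frac{Ct}{d\wedge1}.
\]
The function $\tau_K'(\cdot)$ depends only on $(e_i')_{i\in I_0}$, so it is independent of $\bar W$. We may therefore integrate this bound over the law of $\bar W$. Since $\E W\le C(1+\sigma')/\sqrt n$, the result is at most $C\varepsilon$. Together with Lemma \ref{stab} at $t=0$, this yields
\begin{equation}\label{three}
\Pp\big(A\cap\{T_n'=\tau_K'(0)=\tau\}\big)\ge1-C\varepsilon .
\end{equation}
On this event $\hz'=Z'_{[\tau]}$, by Lemma \ref{loc}. \hfill$\square$

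\subsubsection{Proof of Lemma \ref{shape}}\label{p:shape}
By independence of the steps,
\[
w_j=\Pp(S_j>S_k\ \forall k<j)\,\Pp(S_j\ge S_k\ \forall k>j).
\]
For $j\ge0$ the second factor does not depend on $j$. The first equals
$\Pp(V_m>\frac d2\min\{m,2j-m\}\ \forall m\ge1)$,
which is nonincreasing in $j$. By the symmetric argument, $w_j$ is nondecreasing for $j\le0$. As $N_u$ is stochastically increasing in $u$, the monotonicity of $q$ follows.

The maximum $M=\max_{k\ge0}S_k$ is integrable because the steps have negative mean and finite variance (Kiefer and Wolfowitz, 1956). It has the law of $(M+e-d/2)^+$, where $e\sim G$ is independent of $M$. Taking expectations, we find
\[
d/2=\E(M+e-d/2)^-\ge\Pp(M=0)\,\E e^- .
\]
So $\Pp(M=0)\le Cd$. The same holds to the left of the origin. Hence $w_0\le C(d^2\wedge1)$ and $q\le nw_0\le C/\ell$.

If $|\tau|\ge y>0$, then $V_\tau\ge d|\tau|/2\ge dy/4+d|\tau|/4$. Thus (\ref{HR}) gives $\Pp(|\tau|\ge y)\le C/(d^2y)$, and $\E|\tau|^{1/2}\le C/d$. Finally, for $1\le j\le n$, $u\mapsto n\Pp(N_u=j-1)$ is a beta density with mean $j/(n+1)$. Therefore $\int q\le1$ and, by Jensen's inequality,
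\[
\int|u|^{1/2}q(u)\,du\le n^{-1/2}\E(1+|\tau|)^{1/2}\le C\sqrt\ell.\tag*{$\square$}
\]

\subsubsection{Proof of Proposition \ref{compare}}\label{p:compare}
We may assume that $|d-d'|\le d/2$, since otherwise $\varepsilon(P,P')\ge1/2$. By Hoeffding's inequality, the primed design fails to be $\rho$-balanced with probability at most $4e^{-2\rho^2n}\le C\sqrt\ell$. Proposition \ref{rank} and (\ref{pi}) then give
\[
\sup_S\Big|\Pp(\hz'-\zeta'\in S)-\int_S\pi'\Big|\le C\varepsilon(P,P').
\]
The choice $P'=P$ proves the first part of (\ref{rep}). The second part follows from the first and Lemma \ref{shape}, because $\hz\in[a,b]$ and $\kappa|z-\zeta|\le|F(z)-F(\zeta)|$ on $[a,b]$.

It remains to show that $\int|\pi-\pi'|\le C(D+\sqrt\ell)$, where $D=D(P,P')$. We treat $x>0$; the other half-line is symmetric. As in Khintchine's representation of unimodal densities, write
\[
q(u)=\int v^{-1}\ind{u<v}\,\nu(dv)\quad(u>0),\qquad\nu(dv)=-v\,dq(v).
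\]
By Fubini's theorem and Lemma \ref{shape}, $\nu$ has mass at most one and $\int v^{1/2}d\nu\le C\sqrt\ell$. On $(0,\infty)$ we have $\pi=\int g_v\,\nu(dv)$ and $\pi'=\int g_v'\,\nu(dv)$ almost everywhere, where
\[
g_v(x)=v^{-1}f(\zeta+x)\ind{0<x<x_v},\qquad x_v=\inf\{x:F(\zeta+x)-F(\zeta)\ge v\},
\]
and $g_v'$, $x_v'$ are defined likewise from $P'$. Both $g_v$ and $g_v'$ have integral at most one.

Let $v\le\kappa^2/2$. Then $y:=x_v\wedge x_v'\le v/\kappa\le\kappa/2$. One of $g_v,g_v'$ has mass one on $(0,y)$. So the mass of the other beyond $y$ is at most $\int_0^y|g_v-g_v'|$, and
\[
\|g_v-g_v'\|_1\le\frac2v\int_0^{v/\kappa}|f(\zeta+x)-f'(\zeta'+x)|\,dx\le CD\,(1+v/\ell)^{1/2}.
\]
The $\nu$-integral of the right-hand side is at most $CD$. The values $v>\kappa^2/2$ contribute at most $C\sqrt\ell$, by Markov's inequality. \hfill$\square$

\subsubsection{Proof of Proposition \ref{minimax}}\label{p:minimax}
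Write $\mathcal R=\mathcal R_n(\delta)$ and $\ell=\ell(\delta)$. Since $\mathcal R_n(\delta)$ is nonincreasing in $\delta$, it suffices to prove $\mathcal R\ge c(h^s+\ell^\gamma)$ when $n$ is large and $\ell\le\ell_0$, for a small constant $\ell_0$. We use Le Cam's two-point method with the inequality $\int\min(d\mu,d\nu)\ge\frac12e^{-\mathrm{KL}(\mu,\nu)}$ (Tsybakov, 2009, Lemma 2.6). For $P,P'\in\mathcal P_\delta$ it gives
\begin{equation}\label{lecam}
\mathcal R\ge\tfrac14e^{-n\mathrm{KL}(P,P')}\|H_n(P)-H_n(P')\|_\infty,
\end{equation}
where $\mathrm{KL}$ is the Kullback--Leibler divergence for one observation.

Let $P^d$ be the model with $\alpha=d$, $\beta=0$, change-point $\zeta_0=(a+b)/2$, uniform design on $[a-1,b+1]$ and standard normal errors. By (\ref{rep}) and the bound on $q$, there are constants $c_1<C_1$ such that, under $P^d$ with $d\ge\delta$,
\begin{equation}\label{spread}
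\Pp\big(|\hz-\zeta_0|\le c_1\ell(d)\big)\le\tfrac14,\qquad\Pp\big(|\hz-\zeta_0|>C_1\ell(d)\big)\le\tfrac14 .
\end{equation}

\emph{Perturbing the jump.} Let $C_2=(C_1/c_1)^{1/2}$ and suppose that $C_2\delta\le1$. Then $C_1\ell(C_2\delta)=c_1\ell$, so (\ref{spread}) gives $\|H_n(P^\delta)-H_n(P^{C_2\delta})\|_\infty\ge1/4$. Divide $[\delta,C_2\delta]$ into $\lceil C_2\delta\sqrt n\rceil\le C/\sqrt\ell$ equal parts. For one of them, the laws $H_n$ at the two endpoints are at distance at least $c\sqrt\ell$. The two jumps differ by at most $n^{-1/2}$, so $n\mathrm{KL}\le1/2$. Hence
\begin{equation}\label{jump}
\mathcal R\ge c\sqrt\ell\qquad\text{if }C_2\delta\le1.
\end{equation}

\emph{Perturbing the design.} Let $\omega=h\vee\ell$. Choose a smooth even function $\psi$ that equals one on $[-C_1,C_1]$, vanishes outside $[-3C_1,3C_1]$ and has integral zero. Let $P_0=P^\delta$, and obtain $P_1$ from $P_0$ by using the density
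\[
f_1(z)=f_0\{1+\vartheta\psi((z-\zeta_0)/\omega)\},\qquad\vartheta=c_2\omega^s,
\]
on $[a-1,b+1]$. For small $c_2$ and $\omega$ we have $P_1\in\mathcal P_\delta$, and the two design distribution functions agree at $a$, $\zeta_0$ and $b$. Least squares commutes with increasing transformations of $Z$. So $F(\hz)$ has the same law under both models, where $F$ is the respective design distribution. Consequently, for $0<x\le C_1\ell$,
\[
\Pp_{P_1}(|\hz-\zeta_0|\le x)=\Pp_{P_0}(|\hz-\zeta_0|\le(1+\vartheta)x).
\]
The interval $(c_1\ell,C_1\ell]$ is covered by at most $C/\vartheta$ intervals $(x,(1+\vartheta)x]$ with $x\le C_1\ell$. By (\ref{spread}), one of them contains $|\hz-\zeta_0|$ with $P_0$-probability at least $c\vartheta$. Thus
\begin{equation}\label{bump}
\|H_n(P_0)-H_n(P_1)\|_\infty\ge c\,\omega^s.
\end{equation}

Suppose that $\ell\le h$. Then $n\mathrm{KL}(P_1,P_0)\le Cnh^{2s+1}=C$, so $\mathcal R\ge ch^s\ge c\ell^s$. Also $\mathcal R\ge c\sqrt\ell$, either by (\ref{jump}) or, if $C_2\delta>1$, because $\sqrt\ell\le C_2n^{-1/2}\le C_2h^s$. This settles the case $\ell\le h$.

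Suppose that $\ell>h$. Then $C_2\delta\le1$ for large $n$, and (\ref{jump}) suffices if $s\ge1/2$.

\emph{Perturbing the change-point.} There remains the case $\ell>h$ and $s<1/2$. Obtain $P_2$ from $P_1$ by moving the change-point to $\zeta_2=\zeta_0+(3C_1+M)\ell$, where $M\ge1$ is a constant. Since $f_1=f_0$ within distance $M\ell$ of $\zeta_2$, we have $D(P_0,P_2)\le C\ell^sM^{-1/2}$. By (\ref{bump}) and Proposition \ref{compare},
\[
\|H_n(P_1)-H_n(P_2)\|_\infty\ge c\ell^s-C\ell^sM^{-1/2}-C\sqrt\ell .
\]
Choose $M$ large and then $\ell_0$ small. Then $P_2\in\mathcal P_\delta$, and the right-hand side is at least $c\ell^s/2$. As $n\mathrm{KL}(P_1,P_2)\le CMn\delta^2\ell=CM$, (\ref{lecam}) gives $\mathcal R\ge c\ell^s\ge ch^s$. \hfill$\square$

\subsubsection{Proof of Proposition \ref{moon}}\label{p:moon}
We reduce the problem to the estimation of an endpoint, a classical example for the $m$ out of $n$ bootstrap (Bickel, G\"otze and van Zwet, 1997). Yu (2014) draws the same connection in a model without noise.

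Take the uniform design on $[a-1,b+1]$, $\zeta=(a+b)/2$, errors uniform on $[-1,1]$ and $d=\delta\vee\eta^{-1}$. Then (\ref{env}) holds with $K=1/2$ for every sample and every resample. By Lemma \ref{loc}, whenever the design is $\rho$-balanced, the estimator is the largest design point not exceeding $\zeta$. Hence, for fixed $x>0$,
\begin{equation}\label{endpoint}
H_n(-x)=(1-f_0x/n)^n+O(e^{-cn})=e^{-f_0x}+O(1/n).
\end{equation}

Let $x=1/f_0$, and let $m\ge m_0$ for a large constant $m_0$. Let $N$ count the original design points in $(Z_{[0]}-x/m,Z_{[0]}]$. The original design is $2\rho$-balanced with probability $1-O(e^{-cn})$. In that case, Hoeffding's inequality for the resample gives
\[
\hat H_{m,n}(-x)\le(1-N/n)^m+4e^{-2\rho^2m}.
\]
Given $Z_{[0]}\in(a,\zeta]$, the variable $N-1$ is binomial with $n-1$ trials and success probability at least $1/m$. Therefore $\Pp(N\ge n/m+\sqrt{n/m})\ge c$ for large $n$, uniformly in $m_0\le m\le n$. Indeed, this follows from the normal approximation along subsequences with $n/m\to\infty$, and from the Poisson approximation along those where $n/m$ converges. On this event, the inequality $\log(1-y)\le-y-y^2/2$ gives
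\[
(1-N/n)^m\le\exp\big\{-1-\sqrt{m/n}-1/(2m)\big\}.
\]
By (\ref{endpoint}), with probability at least $c$ the error at $-x$ is at least
\[
c\big(\sqrt{m/n}+1/m\big)-4e^{-2\rho^2m}-C/n .
\]
As $\sqrt{m/n}+1/m\ge n^{-1/3}$, the first term dominates when $m_0$ and $n$ are large.

If $m<m_0$, then $\hat H_{m,n}$ vanishes at $-m_0(b-a)$, whereas $H_n$ is bounded away from zero there by (\ref{endpoint}). \hfill$\square$

\subsubsection{Proof of Theorem \ref{main}}\label{p:main}
The first inequality in (i) is Proposition \ref{minimax}, and the second is immediate. Fix $P\in\mathcal P_\delta$ and put $r=h^s+\ell^\gamma$, with $\ell=\ell(d)$. Since $n^{-\gamma}\le h^s$, we have $r\wedge1\le2r_n(\delta)$. So it suffices to prove the upper bounds with $r$ in place of $r_n(\delta)$, assuming that $r$ is small. We use $K,A,W,I_-,I_0,I_+$ from Section \ref{p:rank}, with $P'=P$, and write $\xi=\hz-\zeta$.

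\medskip\noindent\emph{Step 1: the residuals.} For an interval of labels $I$, let
\[
Q(I)=\frac1n\max_{I_1\subset I}\Big\|\sum_{i\in I_1}(\ind{e_i\le\cdot}-G)\Big\|_\circ,
\]
where the maximum is over subintervals. The sup norm of a sum of $k$ such terms has second moment at most $Ck$, by the Dvoretzky--Kiefer--Wolfowitz inequality. So does its $L^1$ norm, by Minkowski's inequality, because $p>2$ implies $\int\sqrt{G(1-G)}\le C$. The norms of the partial sums form a submartingale, so Doob's inequality gives $\E Q(I)^2\le C|I|/n^2$. Since $|I_0|/n\le2\sqrt\ell$, the event
\[
\Omega_1=A\cap\{Q(I_0)\le n^{-1/2}\}\cap\Big\{\sum_{i\in I_0}e_i^2\le n\Big\}
\]
satisfies $\Pp(\Omega_1^c)\le C\sqrt\ell$. It is independent of the design.

Suppose that $\Omega_1$ occurs and that the design is $\rho$-balanced. The difference between a residual and the corresponding error is constant on each of at most three intervals of labels. By (\ref{W}), its average absolute value is at most $W+dK/n\le2W$. The norm $\|\cdot\|_\circ$ is translation invariant, so
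\[
\|\hat G_n-G\|_\circ\le3\{Q(I_-)+Q(I_0)+Q(I_+)\}+2(B+1)W .
\]
The variance of $\hat G_n$ is at most the average of the squared errors, by the definition of least squares. Using (\ref{W}) again and $W\ge n^{-1/2}$, we obtain
\begin{equation}\label{L1}
\varepsilon(P,\hat P_n)\le C\Lambda_1,\qquad
\Lambda_1:=\frac{W+Q(I_-)+Q(I_+)}{d\wedge1}+\frac{\sqrt\ell}n\sum_{i\in I_-\cup I_+}e_i^2 .
\end{equation}
The variable $\Lambda_1$ does not involve $(e_i)_{i\in I_0}$. With $\theta=\min(p/2,2)>1$, it satisfies
\begin{equation}\label{L1m}
\E(\Lambda_1^\theta\mid Z_1,\dots,Z_n)\le C\ell^{\theta/2}.
\end{equation}

\noindent\emph{Step 2: the density estimate.} Let $\Upsilon=\int_a^b|\tilde f_n-f|+\|\mathbb F_n-F\|_\infty$. Then $|\int g_n-1|\le2\Upsilon$. In both cases of the definition of $\hat f_n$, it follows that on $[a,b]$
\[
|\hat f_n-f|\le2|\tilde f_n-f|+C\Upsilon,\qquad|\hat F_n-F|\le C\Upsilon .
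\]
Let $I$ be an interval of length $h$ that meets $[a,b]$, and let $\varphi=\tilde f_n-\E\tilde f_n$. On $I$, Taylor's theorem gives $|\E\tilde f_n-f|\le Ch^s$. For $k\ge2$ and $z\in I$, Rosenthal's inequality bounds the $L^k$ norms of $\varphi(z)$ and $h\varphi^{(1)}(z)$ by $C_k(nh)^{-1/2}=C_kh^s$. Since $\sup_I|\varphi|\le h^{-1}\int_I|\varphi|+\int_I|\varphi^{(1)}|$, we conclude that
\[
\E\sup_I|\tilde f_n-f|^k\le C_kh^{sk},\qquad\E\Upsilon^k\le C_kh^{sk}.
\]
Define
\[
\Gamma=\sup_{z\in[a,b]}\frac{|\tilde f_n(z)-f(z)|+\Upsilon}{(1+|z-\zeta|/h)^{\gamma/2}},\qquad\Lambda_2=\Gamma\,(1+\ell/h)^{\gamma/2}.
\]
Take $k=4/\gamma$ and sum over the intervals $[\zeta+jh,\zeta+(j+1)h]$. This gives $\E\Gamma^k\le Ch^{sk}\sum_j(1+|j|)^{-2}\le Ch^{sk}$. Changing one $Z_i$ changes $\Gamma$ by at most $C/(nh)\le Ch^s$, so also $\E(\Gamma^2\mid Z_i)\le Ch^{2s}$. Finally, $h^s(1+\ell/h)^{\gamma/2}\le h^s+h^{s-\gamma}\ell^\gamma\le r$. Hence
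\begin{equation}\label{L2m}
\E(\Lambda_2^2\mid Z_i)\le Cr^2\qquad(1\le i\le n).
\end{equation}

\noindent\emph{Step 3: proof of (i).} Let $\Omega$ be the event that $\Omega_1$ occurs, the design is $\rho$-balanced, $|\xi|\le\kappa/4$ and $\sup_{[a,b]}|\hat F_n-F|\le\rho/2$. By Steps 1 and 2, (\ref{rep}) and Markov's inequality, $\Pp(\Omega^c)\le Cr$. On $\Omega$ the four intervals determined by $a,\hz,b$ have $\hat F_n$-probability at least $2\rho$, so Proposition \ref{compare} applies to $P'=\hat P_n$. Moreover, for $|x|\le\kappa/2$,
\[
|f(\zeta+x)-\hat f_n(\hz+x)|\le C|\xi|^\gamma+C\Gamma\{1+(|\xi|+|x|)/h\}^{\gamma/2}.
\]
The term in braces is at most $(1+\ell/h)(1+|\xi|/\ell)(1+|x|/\ell)$. Therefore, on $\Omega$,
\begin{equation}\label{path}
\|\hat H_n-H_n\|_{\TV}\le C\big\{\Lambda_1+|\xi|^\gamma+\Lambda_2(1+|\xi|/\ell)^{1/4}\big\}.
\end{equation}
By (\ref{rep}), (\ref{L1m}), (\ref{L2m}) and the Jensen and Cauchy--Schwarz inequalities, the right-hand side has expectation at most $Cr$. This proves (i).

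\medskip\noindent\emph{Step 4: proof of (ii).} Constants may now depend on $u$. Let $v=\min(u,1-u)/4$ and
\[
\Pi(x)=\int_{-\infty}^x\pi,\qquad\hat x=\hat H_n^{-1}(u)/n,\qquad\Theta=\sup_x|\hat H_n(nx)-\Pi(x)|.
\]
By (\ref{rep}), $\Theta\le\|\hat H_n-H_n\|_{\TV}+C\sqrt\ell$, so $\Pp(\Theta\ge v)\le Cr$. Again by (\ref{rep}), there is a constant $M$ such that, for small $r$,
\[
\Pi(\infty)\ge1-v,\qquad\int_{|x|>M\ell}\pi\le v,\qquad M\ell\le\kappa/2 .
\]
Suppose that $x>0$ and $|\Pi(x)-u|\le v$. Then $\int_x^\infty\pi\ge2v$, so $x<M\ell$ and $\int_x^{M\ell}\pi\ge v$. The monotonicity of $q$ and (II) now give $\pi(x)\ge\kappa v/(BM\ell)$. The case $x<0$ is symmetric.

Let $x_u$ solve $\Pi(x_u)=u$. Since $\Pi$ is continuous, $|\Pi(\hat x)-u|\le\Theta$. On $\{\Theta<v\}$ we therefore have $|\hat x|\vee|x_u|\le M\ell$ and $|\hat x-x_u|\le C\ell\Theta$.

The indicators of $\{\xi\le\hat x\}$ and $\{\xi<\hat x\}$ can differ from that of $\{\xi\le x_u\}$ only if $\xi$ lies between $\hat x$ and $x_u$. On $\Omega\cap\{\Theta<v\}$ this forces $|\xi|\le M\ell$. By (\ref{path}), it then forces
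\[
|\xi-x_u|\le C\ell\Lambda,\qquad\Lambda:=\Lambda_1+\Lambda_2+\ell^\gamma .
\]
Also $|\Pp(\xi\le x_u)-u|\le C\sqrt\ell$. In view of (\ref{three}), the error in (ii) is thus at most
\[
Cr+\Pp\big(|Z_{[\tau_K(0)]}-\zeta-x_u|\le C\ell\Lambda\big),
\]
where the event includes the requirement that $Z_{[\tau_K(0)]}$ be defined. The label $\tau_K(0)$ depends only on $(e_i)_{i\in I_0}$, so it is independent of $(Z_1,\dots,Z_n,\Lambda)$. Its law is within $C\sqrt\ell$ of $(w_j)$ in total variation. Hence the last probability is at most
\[
C\sqrt\ell+w_0\sum_{i=1}^n\Pp\big(|Z_i-\zeta-x_u|\le C\ell\Lambda\big).
\]
By (\ref{L1m}) and (\ref{L2m}), $\E(\Lambda^\theta\mid Z_i)\le Cr^\theta$. Markov's inequality, applied conditionally on $Z_i$, bounds each summand by
\[
\E\min\Big\{1,\Big(\frac{C\ell r}{|Z_i-\zeta-x_u|}\Big)^\theta\Big\}\le C\ell r,
\]
because $\theta>1$ and $f\le B$ within distance $\kappa$ of $\zeta+x_u$. Since $nw_0\ell\le C$ by Lemma \ref{shape}, (ii) follows. \hfill$\square$

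\subsubsection{Proof of Proposition \ref{onemoment}}\label{p:onemoment}
Here $4\rho$ denotes the smallest of the probabilities of the four intervals, and $\eta\in(0,\rho^2/16]$ is arbitrary. Consider first a deterministic sequence of models $P_n=(\alpha_n,\beta_n,\zeta_n,F_n,G_n)$ such that
\begin{equation}\label{seq}
\begin{gathered}
(\alpha_n,\beta_n,\zeta_n)\to(\alpha,\beta,\zeta),\qquad\|G_n-G\|_1\to0,\\
\|F_n-F\|_\infty\to0,\qquad f_n\to f\text{ uniformly near }\zeta .
\end{gathered}
\end{equation}
We use primes for the objects attached to a sample of size $n$ from $P_n$. Its design is $\rho$-balanced with probability tending to one.

Under the quantile coupling, $\E|e_1'-e_1|=\|G_n-G\|_1$. So Doob's inequality for reverse martingales gives $\sup_{k\ne0}|V_k'-V_k|/|k|\to0$ in probability. By the strong law, $\sup_k(|V_k|-\eta d|k|/4)<\infty$ almost surely. Hence the probability that the primed walk violates (\ref{env}) tends to zero as $n\to\infty$ and then $K\to\infty$. Since $\eta$ is arbitrary, (\ref{levels}) shows that $\hat t'\to0$ in probability.

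The $S_k$ are almost surely distinct because $G$ is continuous. So $\Pp(\tau_K'(\hat t')=\tau_K(0))\to1$ for each fixed $K$. Letting $K\to\infty$ and using Lemma \ref{loc}, we get $\Pp(\hz'=Z'_{[\tau]})\to1$. By (\ref{pi}), the sub-probability density of $n(Z'_{[\tau]}-\zeta_n)$ converges at each $x\ne0$ to
\[
f(\zeta)\big\{\ind{x>0}\,\E w_{1+N(x)}+\ind{x<0}\,\E w_{-N(x)}\big\},\qquad N(x)\sim\mathrm{Poisson}(f(\zeta)|x|).
\]
This function integrates to $\sum_jw_j=1$. By Scheff\'e's lemma, $H_n(P_n)$ converges in total variation to a limit that does not depend on the sequence. The constant sequence $P$ is one such sequence, so $\|H_n(P_n)-H_n(P)\|_{\TV}\to0$.

It remains to check that $\hat P_n$ satisfies (\ref{seq}) almost surely. As $\E|\epsilon|<\infty$, the class $\{\epsilon\ind{Z\le z}:z\in\mathbb R\}$ is Glivenko--Cantelli. So, almost surely, the maximum of $|V_k|$ over the sample range is $o(n)$, and Lemma \ref{loc} eventually applies with $K=\eta n$. Letting $\eta\downarrow0$ gives $\hat\alpha_n\to\alpha$, $\hat\beta_n\to\beta$ and $T_n/n\to0$. The last of these implies $F(\hz)\to F(\zeta)$, and hence $\hz\to\zeta$. Finally, if $\mathbb G_n$ is the ECDF of the errors, then almost surely
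\[
\|\hat G_n-G\|_1\le\|\mathbb G_n-G\|_1+|\hat\alpha_n-\alpha|+|\hat\beta_n-\beta|+d|T_n|/n\to0.\tag*{$\square$}
\]

\subsubsection{Proof of Proposition \ref{resid}}\label{p:resid}
We may assume that $\ell$ is small. Step 1 of Section \ref{p:main} uses only (I) and the balance of the design. On $\Omega_1$ we have $|T_n|\le K<\rho n$, so the design is also $\rho$-balanced with respect to $\hz$.

Proposition \ref{rank} does not involve the design distribution. We apply it to the true model and to the fitted one. By (\ref{L1}), on $\Omega_1$ the two laws in question are within $C\sqrt\ell$ and $C\Lambda_1$, respectively, of the law of $\tau$. (If the fitted jump differs from $d$ by more than $d/2$, the second bound is trivial.) The result follows from (\ref{L1m}) and $\Pp(\Omega_1^c)\le C\sqrt\ell$. \hfill$\square$

\end{document}
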